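\documentclass[10pt,a4paper]{amsart}
\usepackage{mathrsfs, amssymb, longtable}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[body={15cm, 24cm}]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathscr P_p(\mathbb R^d)}
\newcommand{\Pc}{\mathscr P_c(\mathbb R^d)}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bq}{\mathbf q}
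\newcommand{\bX}{\mathbf X}

\title[A Chow--Rashevskii theorem for interacting agents]{A Chow--Rashevskii theorem for interacting agents in Wasserstein spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the exact controllability of a driftless continuity equation in which each agent chooses its own bounded combination of finitely many smooth nonlocal vector fields.
At a compactly supported measure, a rank condition of step $s$ on finite teams of agents is necessary and sufficient for every transport plan with small maximal displacement $\delta$ to be realizable in time $O(\delta^{1/s})$. It is also equivalent to the same estimate for nearby $N$-agent systems, uniformly in large $N$.
Under a weaker rank condition the obstruction to controllability is finite-dimensional, and on an open dense subset of such states it is locally given by finitely many conservation laws.
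For a generic smooth bounded pairwise kernel, one scalar control per agent is enough to join any two compactly supported measures which are not equilibria.
Finally, for targets defined by finitely many Lipschitz $C^1$ observables, we give a bracket condition which implies small-time local attainability and local H\"older continuity of the minimum time function.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

When a population moving in $\R^d$ is too large to be followed agent by agent, its state at time $t$ is recorded by a probability measure $\mu_t$. In many models only a few directions are available to each agent, and they depend on where the others are. We consider the driftless form of such a \emph{nonlocal nonholonomic constraint},
\begin{equation}\label{eq:CE}
\partial_t\mu_t+\mathrm{div}(v_t\mu_t)=0,\qquad v_t(x)\in F(\mu_t,x):=\Big\{\sum_{i=1}^m u_if_i(\mu_t,x):\ u\in[-1,1]^m\Big\},
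\end{equation}
with smooth Lipschitz fields $f_i$. The example to keep in mind is
\begin{equation}\label{eq:one}
v_t(x)=u(t,x)\int_{\R^d}K(x,y)\,d\mu_t(y),\qquad |u(t,x)|\le1,
\end{equation}
where an agent decides only how strongly, and with which sign, it reacts to the crowd. If the crowd is frozen, the agent is confined to a curve. However, the other agents can bend this curve by moving, and they are deflected in turn. The question is how much controllability this mechanism creates.
\par\medskip\par
The minimum time problem for general nonlocal constraints $F$ was studied by Cavagnari and Marigonda in \cite{CM}, after the works \cite{Cav,CMNP} on non-interacting agents. They showed that Small-Time Local Attainability (STLA) of the target makes the minimum time function continuous. Their sufficient condition for STLA requires admissible trajectories along which the observables defining the target decrease at a prescribed rate. Later contributions include a Hamilton--Jacobi approach \cite{AK} and a Lyapunov approach \cite{CQ}. Controllability by a field acting in a fixed region is treated in \cite{DMR}. In finite dimension, attainability can be read from the data by computing Lie brackets: this is the content of the Chow--Rashevskii theorem and of its quantitative forms, see \cite{NSW,BFS}.
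\par
Brackets of nonlocal vector fields have been investigated very recently. Boulard, Hayat, Piccoli and Tr\'elat \cite{BHPT} characterize commuting flows and prove commutator formulas which are uniform in the number of particles. Goncharova, Pogodaev and Staritsyn \cite{GPS} lift the equation to a Banach space and give a rank condition for the local controllability of finitely many observables. In both papers all the agents share the same control, and the whole measure is not steered to a prescribed state. For a fixed finite number of interacting particles, controllability results can be found in \cite{AL,CBB,MNR}.
\par
On infinite-dimensional manifolds, a dense Lie algebra gives in general only approximate controllability, see \cite{KM,Arg}. Exact results are known on groups of diffeomorphisms \cite{AC}, and under the strong Chow--Rashevskii property of Arguill\`ere \cite{Arg}, which assumes that certain families of brackets fill the whole tangent space.
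\par\medskip\par
In this paper we characterize the H\"older estimates for the exact control time of \eqref{eq:CE} by a finite-dimensional rank condition. To a finite \emph{team} $\bx=(x_1,\dots,x_n)$ of points of $\supp\mu$ we attach vectors $Z_w(\mu,\bx)\in(\R^d)^n$, computed by an explicit recursion from the $f_i$ and their derivatives in space and in the measure (Definition \ref{def:Z}). Condition (H$_s$) asks that every point of $\supp\mu$ belong to a team for which the vectors of length at most $s$ span $(\R^d)^n$.

Our main result, Theorem \ref{thm:main}, states that at a compactly supported measure (H$_s$) holds if and only if every transport plan issuing from it, with small maximal displacement $\delta$, can be realized exactly in time $C\delta^{1/s}$. This is also equivalent to the same estimate for the nearby $N$-agent systems, with $C$ independent of $N\ge N_0$. In particular, near such a measure the time needed to steer $\mu$ to $\nu$ satisfies
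\[T(\mu,\nu)\le C\,W_\infty(\mu,\nu)^{1/s}.\]

Theorem \ref{thm:orbit} describes what happens under the weaker assumption that teams can move each agent in all directions, regardless of the effect on its teammates. A Fredholm alternative then holds: the system is locally exactly controllable up to a finite-dimensional space. On an open dense subset of such states, finitely many conservation laws are the only local obstruction.
\par\medskip\par
These results apply to \eqref{eq:one} in every dimension, although there is only one vector field. For consensus kernels $K(x,y)=a(|x-y|^2)(y-x)$, with $a$ positive and analytic and $K$ having bounded derivatives, any two compactly supported measures whose supports have interior points can be joined, and the local exponent is $1/2$ (Theorem \ref{thm:consensus}). For a generic $K\in C^\infty_b$, any two compactly supported measures which are not equilibria can be joined (Theorem \ref{thm:generic}).

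Returning to the problem of \cite{CM}, Theorem \ref{thm:STLA} gives a Petrov-type condition of arbitrary order for targets defined by finitely many Lipschitz $C^1$ observables. It implies STLA and local H\"older continuity of the minimum time function for the distance $W_p$, with no assumption on the supports.
\par\medskip\par
Section \ref{sec:notation} collects notation and standard tools. Section \ref{sec:traj} relates the vectors $Z_w$ to admissible trajectories. The main theorem is proved in Section \ref{sec:teams}, and conservation laws are the subject of Section \ref{sec:cons}. Section \ref{sec:onecontrol} deals with \eqref{eq:one}, and Section \ref{sec:mintime} with the minimum time function. Section \ref{sec:final} compares the results with the classical theory.

\section{Preliminaries and notation}\label{sec:notation}

For optimal transport, set-valued maps and derivatives with respect to a measure we refer to \cite{AGS}, \cite{AuF} and \cite{CD}, respectively. An exponent $p\in[1,+\infty[$ is fixed throughout.

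{\small\begin{longtable}{ll}
$B_R$&the closed ball of $\R^d$ with center $0$ and radius $R$;\\
$\Pp$, $W_p$&the probability measures with finite $p$-moment, and their Wasserstein distance;\\
$\Pc$&the compactly supported probability measures;\\
$|\pi|_\infty$&the $\pi$-essential supremum of $|x-y|$, for a transport plan $\pi$;\\
$W_\infty(\mu,\nu)$&the minimum of $|\pi|_\infty$ over the plans from $\mu$ to $\nu$;\\
$\mu_X$&the law of a random variable $X$ on a probability space $(\Omega,\mathbb P)$;\\
$\bX$&the map $(\omega_1,\dots,\omega_n)\mapsto(X(\omega_1),\dots,X(\omega_n))$ on $\Omega^n$;\\
$\E'$&the expectation with respect to an independent copy, marked by primes;\\
$[V,W]$&the Lie bracket $DW\,V-DV\,W$, also written $\mathrm{ad}_VW$;\\
$\exp(V)$&the time-one flow of the vector field $V$;\\
$C^\infty_b$&the Fr\'echet space of smooth maps bounded with all their derivatives.
\end{longtable}}

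\begin{definition}[Smooth functions of a measure]
A continuous map $g:\Pp\times(\R^d)^n\to\R^k$ is of class $C^1$ if its derivatives in the space variables exist and are continuous, and there is a continuous matrix-valued map $\partial_\mu g(\mu,\bx;y)$ such that
\[\frac{d}{dt}\Big|_{t=0}g(\mu_{X+t\xi},\bx)=\E\big[\partial_\mu g(\mu_X,\bx;X)\,\xi\big]\]
whenever $X\in L^p(\Omega;\R^d)$, $\xi\in L^\infty(\Omega;\R^d)$, and $X$ is bounded on $\{\xi\neq0\}$. The map $g$ is \emph{smooth} if these differentiations can be iterated indefinitely.
\end{definition}

The following assumption is in force in all the statements.

\begin{hypothesis}\label{HP}
The map $F$ is given by \eqref{eq:CE}, where $f_1,\dots,f_m:\Pp\times\R^d\to\R^d$ are smooth and Lipschitz continuous.
\end{hypothesis}

\begin{definition}[Trajectories and control times]
A \emph{trajectory} on a probability space $(\Omega,\mathbb P)$ is a solution of
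\begin{equation}\label{eq:lag}
\dot X_t(\omega)=\sum_{i=1}^mu_i(t,\omega)f_i(\mu_{X_t},X_t(\omega)),\qquad X_0\in L^p(\Omega;\R^d),
\end{equation}
where the control $u$ is jointly measurable with values in $[-1,1]^m$. We denote by
\begin{itemize}
\item $T_\Omega(X,Y)$ the infimum of the durations of the trajectories from $X$ to $Y$;
\item $T(\pi)$ the infimum of $T_\Omega(X,Y)$ over all $\Omega$ and all pairs $(X,Y)$ with law $\pi$;
\item $T(\mu,\nu)$ the infimum of $T(\pi)$ over the plans $\pi$ from $\mu$ to $\nu$.
\end{itemize}
The \emph{$N$-agent system} is the case $\Omega=\{1,\dots,N\}$ with the uniform probability.
\end{definition}

By the Superposition Principle of \cite[Proposition 3.7]{CM}, a $W_p$-continuous curve solves \eqref{eq:CE} if and only if it is the family of time marginals of a probability measure concentrated on solutions of $\dot\gamma(t)\in F(\mu_t,\gamma(t))$. Selecting the controls measurably \cite[Theorem 8.2.10]{AuF}, we see that these curves are exactly the laws of trajectories. Thus $T(\mu,\nu)$ is the minimum time of \eqref{eq:CE} from $\mu$ to $\nu$.

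Equation \eqref{eq:lag} has a unique solution for every control. The function $T_\Omega$ is symmetric and satisfies the triangle inequality. By Gr\"onwall's lemma, if $X_t$ and $Y_t$ are driven by the same control, then for $t\le\tau$
\begin{equation}\label{eq:gron}
|X_t|\le C_\tau\big(1+|X_0|+\|X_0\|_{L^p}\big),\qquad \|X_t-Y_t\|_{L^p}\le C_\tau\|X_0-Y_0\|_{L^p}.
\end{equation}

\begin{definition}[Fine spaces]
A probability space is \emph{$\varepsilon$-fine} if it has a finite measurable partition into sets of probability at most $\varepsilon$.
\end{definition}

This covers both atomless spaces and $N$-agent systems with $N\ge1/\varepsilon$.

The next estimate is classical, see \cite{NSW,Str}. We include the proof because we need constants which depend neither on the dimension nor on the number of fields.

\begin{lemma}[Campbell--Hausdorff formula]\label{lem:BCH}
Let $V_1,\dots,V_n$ be smooth vector fields on a ball of center $X$ and radius $\rho$ in a Banach space, bounded by $\Lambda$ together with their derivatives up to order $(s+1)^2$. Let $t_j\ge0$ and $t=\sum_jt_j$. Let $\Xi$ be the sum of the terms of degree at most $s$ in the Campbell--Hausdorff series $\log(e^{t_1V_1}\cdots e^{t_nV_n})$.

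There are $C,t_0>0$, depending only on $s,\Lambda,\rho$, such that for $t\le t_0$ we have $\|\Xi\|+\|D\Xi\|\le Ct$ on the ball, and
\[\big\|\exp(t_nV_n)\circ\dots\circ\exp(t_1V_1)X-\exp(\Xi)X\big\|\le Ct^{s+1}.\]
\end{lemma}
\begin{proof}
Endow the free associative algebra on $a_1,\dots,a_n$ with the $\ell^1$ norm of the coefficients, which is submultiplicative. The part of degree $\ell$ of $S=e^{t_1a_1}\cdots e^{t_na_n}$ has norm $t^\ell/\ell!$. Hence, for $\ell\le s$, the part $z_\ell$ of degree $\ell$ of $\log S$ has norm at most $Ct^\ell$. Set $z=z_1+\dots+z_s$, and let $a_j$ act as differentiation along $V_j$. Then $z$ acts as differentiation along $\Xi$, which gives the first bound.

Every monomial of degree between $1$ and $s(s+1)$, applied to the identity map, is bounded by a constant. Iterating $s+1$ times the fundamental theorem of calculus along the two curves, we find that the two endpoints are, up to $O(t^{s+1})$, the values at $X$ of $S_{\le s}\Id$ and of $\sum_{k\le s}z^k\Id/k!$. Here $S_{\le s}$ is the truncation of $S$ at degree $s$. The two polynomials agree up to degree $s$, and their difference has degree at most $s^2$ and norm $O(t^{s+1})$.
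\end{proof}

\section{Admissible trajectories and Lie brackets}\label{sec:traj}

In this section we fix $\hat\mu\in\Pp$, an integer $s\ge1$ and $R>0$. By continuity there is $\rho_0\in\,]0,1[$ such that the derivatives of the $f_i$ up to order $(s+1)^2$ are bounded when $W_p(\mu,\hat\mu)\le2\rho_0$ and all the space variables lie in $B_{R+1}$. We consider random variables $X$ with $W_p(\mu_X,\hat\mu)\le\rho_0$, and we set $\Omega_R=\{|X|\le R\}$. When $X$ is assumed to be bounded, $R$ is taken so large that $\Omega_R=\Omega$. \emph{The constants below never depend on $\Omega$ or on $X$.}

For $\beta\in L^\infty(\Omega)$ vanishing outside $\Omega_R$, the formula $V_{i,\beta}(Y):=\beta f_i(\mu_Y,Y)$ defines a vector field on the affine Banach space $X+L^\infty(\Omega_R;\R^d)$. This is a variant of Lions' lift; a similar one is used in \cite{GPS}. The chain rule gives
\begin{equation}\label{eq:DV}
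DV_{i,\beta}(Y)\xi=\beta\,\partial_xf_i(\mu_Y,Y)\,\xi+\beta\,\E'\big[\partial_\mu f_i(\mu_Y,Y;Y')\,\xi'\big].
\end{equation}
Higher directional derivatives are finite sums of multilinear terms of the same kind, whose kernels are derivatives of $f_i$. They are continuous in $Y$ for the operator norm, because the kernels are continuous and their space variables range in a compact set. So $V_{i,\beta}$ is smooth. If $|\beta|\le1$, its derivatives up to order $(s+1)^2$ are bounded by a constant on the ball of center $X$ and radius $\rho_0$, and its integral curves are trajectories.

\begin{definition}[Lifted brackets]
A \emph{lifted bracket of length $\ell$} is a vector field
\begin{equation}\label{eq:W}
W=[V_{i_1,\beta_1},[V_{i_2,\beta_2},\dots[V_{i_{\ell-1},\beta_{\ell-1}},V_{i_\ell,\beta_\ell}]\dots]].
\end{equation}
It is \emph{normalized} if $|\beta_j|\le1$ for all $j$. For bounded $X$, we denote by $\Delta_s(X)\subseteq L^\infty(\Omega;\R^d)$ the span of the values at $X$ of the lifted brackets of length at most $s$, and we set $\Delta(X)=\bigcup_s\Delta_s(X)$.
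\end{definition}

By the Jacobi identity, every iterated bracket of $\ell$ fields $V_{i,\beta}$ is a linear combination of fields of the form \eqref{eq:W}.

\begin{lemma}[Motion along lifted brackets]\label{lem:motion}
For every $M\in\mathbb N$ there are $C,\delta_0>0$ with the following property. Let $W$ be a sum of at most $M$ normalized lifted brackets of length at most $s$, and let $0<\delta\le\delta_0$. Then some trajectory of duration at most $C\delta^{1/s}$, which moves only the agents in $\Omega_R$, steers $X$ to a state $Y$ with
\[\|Y-X-\delta W(X)\|_\infty\le C\delta^{1+1/s}.\]
\end{lemma}
\begin{proof}
Let first $W$ be as in \eqref{eq:W}, and write $V_j=V_{i_j,\beta_j}$ and $\tau=\delta^{1/\ell}$. Define formal products by
\[g_\ell=e^{\tau V_\ell},\qquad g_j=e^{\tau V_j}g_{j+1}e^{-\tau V_j}g_{j+1}^{-1}.\]
By induction, $\log g_1$ equals $\tau^\ell W$ plus terms of degree larger than $\ell$. Apply Lemma \ref{lem:BCH} with $\ell$ in place of $s$. The concatenation of flows given by $g_1$ lasts at most $C\delta^{1/\ell}$ and ends at
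\[\exp(\delta W)X+O(\delta^{1+1/\ell})=X+\delta W(X)+O(\delta^{1+1/s}).\]
For a sum, we perform these motions one after the other. Each starts within $O(\delta)$ of $X$, so the additional error is $O(\delta^2)$.
\end{proof}

\begin{lemma}[Short trajectories]\label{lem:short}
Let $\hat\mu\in\Pc$, and let $X_t$ be a trajectory with $\mu_{X_0}=\hat\mu$.
\begin{enumerate}
\item It is a limit in $L^\infty$, uniformly on bounded time intervals, of trajectories from $X_0$ whose controls are piecewise constant in time.
\item There are constants $C,t_0>0$ such that, for $t\le t_0$,
\[\mathrm{dist}_{L^\infty}\big(X_t-X_0,\Delta_s(X_0)\big)\le Ct\,\|X_t-X_0\|_\infty+Ct^{s+1}.\]
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $u^h$ be obtained by averaging $u$ over consecutive time intervals of length $h$. The functions $\tau\mapsto f_i(\mu_{X_\tau},X_\tau(\omega))$ are bounded and Lipschitz, uniformly in $\omega$. Therefore
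\[\Big\|\int_0^t(u_i-u_i^h)f_i(\mu_{X_\tau},X_\tau)\,d\tau\Big\|_\infty\le Ch,\]
and Gr\"onwall's lemma in $L^\infty$ concludes.

(2) By (1) we may assume that the control is piecewise constant. Let $\Xi$ be given by Lemma \ref{lem:BCH}, so that $\Xi(X_0)\in\Delta_s(X_0)$. Since $\|D\Xi\|\le Ct$, Gr\"onwall's lemma gives $\|\exp(\Xi)X_0-X_0-\Xi(X_0)\|_\infty\le Ct\|\Xi(X_0)\|_\infty$. Hence
\[\|X_t-X_0-\Xi(X_0)\|_\infty\le Ct\|\Xi(X_0)\|_\infty+Ct^{s+1}.\]
For small $t$ this implies $\|\Xi(X_0)\|_\infty\le2\|X_t-X_0\|_\infty+Ct^{s+1}$, and the claim follows.
\end{proof}

We now introduce the finite-dimensional objects which describe $\Delta_s(X)$.

\begin{definition}[Interaction brackets]\label{def:Z}
A \emph{word} on $n$ agents is a sequence $w=(k_1,i_1)\cdots(k_\ell,i_\ell)$, with $k_j\in\{1,\dots,n\}$ and $i_j\in\{1,\dots,m\}$. We set $|w|=\ell$ and $A(w)=\{k_1,\dots,k_\ell\}$. The \emph{interaction bracket}
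\[Z_w=(Z^1_w,\dots,Z^n_w):\Pp\times(\R^d)^n\to(\R^d)^n\]
has $Z^l_w=0$ for $l\notin A(w)$. Its other components are defined by $Z^k_{(k,i)}(\mu,\bx)=f_i(\mu,x_k)$ and by the following rules.
\begin{itemize}
\item If $k\in A(w)$, then $Z_{(k,i)w}=[Z_{(k,i)},Z_w]$ is the usual Lie bracket in $(\R^d)^n$, with $\mu$ frozen.
\item If $k\notin A(w)$, then
\begin{align*}
Z^l_{(k,i)w}(\mu,\bx)&=\partial_\mu Z^l_w(\mu,\bx;x_k)\,f_i(\mu,x_k)\qquad\text{for }l\in A(w),\\
Z^k_{(k,i)w}(\mu,\bx)&=-\sum_{l\in A(w)}\partial_\mu f_i(\mu,x_k;x_l)\,Z^l_w(\mu,\bx).
\end{align*}
\end{itemize}
For a bounded measurable $\alpha:\Omega^n\to\R$ vanishing outside $\Omega_R^n$, we define the vector field
\[\mathcal Z_w[\alpha](X)(\omega):=\sum_{l=1}^n\int_{\Omega^{n-1}}\big(\alpha\,Z^l_w(\mu_X,\bX)\big)\Big|_{\omega_l=\omega}\prod_{k\ne l}d\mathbb P(\omega_k).\]
\end{definition}

The map $Z_w$ is smooth and depends only on $\mu$ and on the $x_l$ with $l\in A(w)$. The construction commutes with relabelling the agents. Moreover, for every continuous $q:\R^d\to\R^d$,
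\begin{equation}\label{eq:pair}
\E\big[q(X)\cdot\mathcal Z_w[\alpha](X)\big]=\int_{\Omega^n}\alpha\sum_{l=1}^nq(X(\omega_l))\cdot Z^l_w(\mu_X,\bX)\,d\mathbb P^{\otimes n}.
\end{equation}

\begin{lemma}[Expansion over partitions]\label{lem:exp}
Given a partition $\sigma$ of $\{1,\dots,\ell\}$, number its blocks in any way, let $k_j$ be the number of the block containing $j$, and set $w_\sigma=(k_1,i_1)\cdots(k_\ell,i_\ell)$. Then the lifted bracket \eqref{eq:W} satisfies
\[W=\sum_\sigma\mathcal Z_{w_\sigma}\Big[\prod_{j=1}^\ell\beta_j(\omega_{k_j})\Big].\]
\end{lemma}
\begin{proof}
The case $\ell=1$ is the definition. A partition of $\{1,\dots,\ell\}$ is obtained from a partition of $\{2,\dots,\ell\}$ by adding $1$ either to an existing block or as a new block. So it suffices to show that, if $A(w)=\{1,\dots,n\}$, then
\begin{equation}\label{eq:rec}
[V_{i,\beta},\mathcal Z_w[\alpha]]=\sum_{k=1}^{n+1}\mathcal Z_{(k,i)w}[\beta(\omega_k)\,\alpha].
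\end{equation}
Write $x_k=X(\omega_k)$ and omit $\mu$. Differentiating $\mathcal Z_w[\alpha]$ along $V_{i,\beta}$ replaces $Z^l_w$ by
\[\sum_{k=1}^n\beta(\omega_k)\,\partial_{x_k}Z^l_w\,f_i(x_k)+\int_\Omega\beta(\omega_{n+1})\,\partial_\mu Z^l_w(\bx;x_{n+1})f_i(x_{n+1})\,d\mathbb P(\omega_{n+1}).\]
From this we subtract $DV_{i,\beta}\,\mathcal Z_w[\alpha]$, computed by \eqref{eq:DV}. The first term of \eqref{eq:DV} contributes $-\beta(\omega_k)\partial_xf_i(x_k)Z^k_w$ to the $k$-th component, for each $k\le n$. This completes the summands of \eqref{eq:rec} with $k\le n$. The second term contributes $-\beta(\omega_{n+1})\sum_l\partial_\mu f_i(x_{n+1};x_l)Z^l_w$, evaluated at $\omega_{n+1}=\omega$ and integrated against $\alpha$ in the other variables. This completes the summand $k=n+1$.
\end{proof}

\begin{remark}
In the $N$-agent system, take for $\beta_j$ the indicator function of the agent $k_j$. Lemma \ref{lem:exp} shows that the resulting bracket equals $N^{1-\#A(w)}(Z_w+O(1/N))$. Brackets involving several agents therefore vanish as $N\to+\infty$, and a direct use of the finite-dimensional theorem gives no uniform estimate. The next result avoids this loss by moving agents in groups of small but fixed mass.
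\end{remark}

\begin{proposition}[Synthesis of an interaction bracket]\label{prop:synth}
Let $w$ be a word on $n$ agents with $|w|\le s$, let $c:(\R^d)^n\to\R$ be continuous with support in $B_R^n$, and let $\eta>0$. There are $M\in\mathbb N$ and $\varepsilon>0$ with the following property.

If $\Omega$ is $\varepsilon$-fine, there is a linear map $h\mapsto W^h$ from $L^\infty(\Omega)$ to vector fields such that, for $\|h\|_\infty\le1$, the field $W^h$ is a sum of at most $M$ normalized lifted brackets of length $|w|$ and
\[\big\|W^h(X)-\mathcal Z_w[h(\omega_1)\,c(\bX)](X)\big\|_\infty\le\eta.\]
\end{proposition}
\begin{proof}
We have $\|\mathcal Z_w[\alpha](X)\|_\infty\le C\sup|\alpha|$. By the Stone--Weierstrass theorem, $c$ is a uniform limit on $B_R^n$ of finite sums of products $c_1(x_1)\cdots c_n(x_n)$ with $|c_k|\le1$. It is thus enough to approximate $\mathcal Z_w[\alpha](X)$ within $C\varepsilon$ when
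\[\alpha=\alpha_1(\omega_1)\cdots\alpha_n(\omega_n),\qquad|\alpha_k|\le\mathbf 1_{\Omega_R},\]
by a construction which is linear in each $\alpha_k$. A factor with $k\notin A(w)$ only multiplies the result by $\E\alpha_k$, and can be absorbed in another factor. So we assume $A(w)=\{1,\dots,n\}$.

By merging sets, we find a partition of $\Omega$ into cells $E_1,\dots,E_J$ with $\mathbb P(E_j)\le2\varepsilon$ and $J\le1+1/\varepsilon$. Write $w=(k_1,i_1)\cdots(k_\ell,i_\ell)$. Put $b_j=\alpha_{k_j}$ if $j$ is the first position where the agent $k_j$ occurs, and $b_j=\mathbf 1_{\Omega_R}$ otherwise. For each injective map $\kappa:\{1,\dots,n\}\to\{1,\dots,J\}$, let $W_\kappa$ be the normalized bracket \eqref{eq:W} with
\[\beta_j=b_j\,\mathbf 1_{E_{\kappa(k_j)}}.\]
There are at most $(1+1/\varepsilon)^n$ such maps. We expand $\sum_\kappa W_\kappa$ by Lemma \ref{lem:exp}. Let $\sigma_0$ be the partition of the positions according to the value of $k_j$.
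\begin{itemize}
\item If a block of $\sigma$ meets two blocks of $\sigma_0$, then $\sigma$ contributes $0$, because the cells are disjoint.
\item The partition $\sigma_0$ contributes $\mathcal Z_w[\alpha\mathbf 1_D]$, where $D\subseteq\Omega^n$ is the set of points whose coordinates lie in pairwise distinct cells.
\item If $\sigma$ strictly refines $\sigma_0$, it contributes a term $\mathcal Z_{w_\sigma}[\alpha_\sigma]$. Here $|\alpha_\sigma|\le1$, since at each point at most one $\kappa$ gives a nonzero product. Moreover, $\alpha_\sigma$ vanishes unless two of its variables lie in the same cell.
\end{itemize}
Among at most $\ell$ variables, one of which is fixed, the probability that two lie in the same cell is at most $\ell^2\varepsilon$. Hence $\|\sum_\kappa W_\kappa(X)-\mathcal Z_w[\alpha](X)\|_\infty\le C\varepsilon$.
\end{proof}

\section{Generating teams and exact controllability}\label{sec:teams}

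\begin{definition}[Rank conditions]\label{def:rank}
Let $\mu\in\Pp$. A \emph{team} is a finite tuple $\bx\in(\supp\mu)^n$, in which repetitions are allowed. We say that $\mu$ satisfies
\begin{itemize}
\item the \emph{collective condition} (H$_s$) if every $x\in\supp\mu$ belongs to a team $\bx$ such that the vectors $Z_w(\mu,\bx)$, $|w|\le s$, span $(\R^d)^n$;
\item the \emph{individual condition} (I$_s$) if every $x\in\supp\mu$ is the first member of a team $\bx$ such that the vectors $Z^1_w(\mu,\bx)$, $|w|\le s$, span $\R^d$.
\end{itemize}
The \emph{obstruction space} $\mathcal N_s(\mu)$ consists of the continuous maps $q:\supp\mu\to\R^d$ such that
\[\sum_{l=1}^nq(x_l)\cdot Z^l_w(\mu,\bx)=0\qquad\text{for all teams $\bx$ and all }|w|\le s.\]
We set $\mathcal N(\mu)=\bigcap_s\mathcal N_s(\mu)$.
\end{definition}

By Lemma \ref{lem:exp} and \eqref{eq:pair}, for bounded $X$ we have
\begin{equation}\label{eq:orth}
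\E[q(X)\cdot\zeta]=0\qquad\text{for all }q\in\mathcal N_s(\mu_X),\ \zeta\in\Delta_s(X).
\end{equation}

\begin{lemma}[Parametrix]\label{lem:para}
Let $\hat\mu\in\Pc$ satisfy \textup{(I$_s$)}. There are $n\ge2$ and maps $c_w\in C^0_c((\R^d)^n;\R^d)$, indexed by the words on $n$ agents with $|w|\le s$, such that for bounded $X$ the operator
\[P_X\xi:=\sum_w\mathcal Z_w[\xi(\omega_1)\cdot c_w(\bX)](X),\qquad \xi\in L^\infty(\Omega;\R^d),\]
has the form
\[P_X\xi=G_0(\mu_X,X)\,\xi+\E'[G_1(\mu_X,X,X')\,\xi'].\]
Here $G_0,G_1$ are continuous matrix-valued maps, and $G_0(\hat\mu,\cdot)=\Id$ on $\supp\hat\mu$. If \textup{(H$_s$)} holds, we can also achieve $G_1(\hat\mu,\cdot,\cdot)=0$.
\end{lemma}
\begin{proof}
For $x\in\supp\hat\mu$, choose a team as in Definition \ref{def:rank} with first member $x$. A surjective matrix has a right inverse which depends continuously on its entries. So on a neighborhood $U_1\times\dots\times U_n$ of the team there are continuous $\R^d$-valued maps $\gamma_w$ with
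\[\sum_wZ^1_w(\hat\mu,\bz)\gamma_w(\bz)^{\top}=\Id.\]
Under (H$_s$) we can also require $\sum_wZ^l_w(\hat\mu,\bz)\gamma_w(\bz)^\top=0$ for all $l\ge2$.

Finitely many of the sets $U_1$, say $U_1^a$, cover $\supp\hat\mu$. We may assume that $n\ge2$ is the same for all $a$, by adding variables which occur in none of the words used, with $U_l^a=\R^d$. Choose $\chi^a_l\in C^0_c(U^a_l)$ such that $\sum_a\chi^a_1=1$ on $\supp\hat\mu$ and $\int\chi^a_l\,d\hat\mu=1$ for $l\ge2$. The latter is possible because $U^a_l$ meets $\supp\hat\mu$. Set
\[c_w(\bz)=\sum_a\gamma^a_w(\bz)\prod_{l=1}^n\chi^a_l(z_l),\qquad H_l(\mu,\bz)=\sum_wZ^l_w(\mu,\bz)c_w(\bz)^\top.\]
Then $G_0(\mu,x)$ is the integral of $H_1$, with $z_1=x$, against $\mu$ in the remaining variables. Likewise, $G_1(\mu,x,y)$ is the sum over $l\ge2$ of the integrals of $H_l$ with $z_l=x$ and $z_1=y$. The stated properties follow.
\end{proof}

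We say that $X$ is \emph{$\rho$-close} to $\hat\mu$ if $W_p(\mu_X,\hat\mu)\le\rho$ and $\mathrm{dist}(X,\supp\hat\mu)\le\rho$ almost surely. This holds in particular if $W_\infty(\mu_X,\hat\mu)\le\rho$.

\begin{theorem}[Chow--Rashevskii theorem for interacting agents]\label{thm:main}
Let $\hat\mu\in\Pc$ and $s\ge1$. The following statements are equivalent.
\begin{enumerate}
\item The measure $\hat\mu$ satisfies \textup{(H$_s$)}.
\item There are $C,\rho,\varepsilon>0$ such that
\begin{equation}\label{eq:main}
T_\Omega(X,Y)\le C\|X-Y\|_\infty^{1/s}
\end{equation}
whenever $\Omega$ is $\varepsilon$-fine, $X$ is $\rho$-close to $\hat\mu$, and $\|X-Y\|_\infty\le\rho$.
\item There are $C,\rho>0$ and $N_0$ such that \eqref{eq:main} holds for the $N$-agent system whenever $N\ge N_0$, $X$ is $\rho$-close to $\hat\mu$, and $\|X-Y\|_\infty\le\rho$.
\item $T(\pi)=o\big(|\pi|_\infty^{1/(s+1)}\big)$ as $|\pi|_\infty\to0$, among the plans with first marginal $\hat\mu$.
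\item The measure $\hat\mu$ satisfies \textup{(I$_s$)}, and $\mathcal N_s(\hat\mu)=\{0\}$.
\end{enumerate}
In this case $T(\pi)\le C|\pi|_\infty^{1/s}$ for all plans with first marginal $\hat\mu$ and $|\pi|_\infty\le\rho$. Moreover, $T(\mu,\nu)\le CW_\infty(\mu,\nu)^{1/s}$ for all $\mu,\nu$ in a $W_\infty$-neighborhood of $\hat\mu$.
\end{theorem}
\begin{proof}
Set $\Sigma=\supp\hat\mu$. The last two assertions follow from (2) by realizing the plans on an atomless space. The implication (2)$\Rightarrow$(3) is immediate.
\par\medskip\par
\emph{(1)$\Rightarrow$(2).} Take the maps $c_w$ of Lemma \ref{lem:para}. Choose $R$ such that $\Sigma\subseteq B_{R-1}$ and the $c_w$ are supported in $B^n_R$. By continuity of $G_0$ and $G_1$, there is $\rho_1\le\rho_0$ such that $\|P_X-\Id\|\le1/8$ whenever $X$ is $\rho_1$-close to $\hat\mu$.

We apply Proposition \ref{prop:synth} to each component of each $c_w$. This gives $M$ and $\varepsilon$ such that, if $\Omega$ is $\varepsilon$-fine and $\|\xi\|_\infty\le1$, some sum $W$ of at most $M$ normalized lifted brackets of length at most $s$ satisfies $\|W(X)-P_X\xi\|_\infty\le1/8$. Thus $\|W(X)-\xi\|_\infty\le1/4$.

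Let $\delta=\|Y-X\|_\infty>0$ and $\xi=(Y-X)/\delta$. By Lemma \ref{lem:motion}, in time $C\delta^{1/s}$ we reach a state $X^{(1)}$ with
\[\|Y-X^{(1)}\|_\infty\le\frac\delta4+C\delta^{1+1/s}\le\frac\delta2,\]
provided that $\delta$ does not exceed a constant $\delta_1$.

Now let $\rho=\min\{\rho_1/3,\delta_1\}$, and let $X,Y$ be as in (2). Every state within distance $\delta$ of $Y$ is $\rho_1$-close to $\hat\mu$, so the step can be repeated. We obtain states $X^{(j)}$ with $\|Y-X^{(j)}\|_\infty\le2^{-j}\delta$. The concatenation of the controls lasts at most $C\sum_j(2^{-j}\delta)^{1/s}\le C'\delta^{1/s}$, and the corresponding trajectory ends at $Y$.
\par\medskip\par
\emph{(3)$\Rightarrow$(4).} Let $\pi$ have first marginal $\hat\mu$ and $0<|\pi|_\infty\le\rho$. Set $\tau=2C|\pi|_\infty^{1/s}$. Approximate $\pi$ narrowly by empirical measures of $N$ points $(x_k,y_k)\in\supp\pi$. For large $N$, some trajectory of the $N$-agent system on $[0,\tau]$ moves each $x_k$ to $y_k$.

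The paths of the agents are uniformly bounded and uniformly Lipschitz. Along a subsequence, their empirical measures on $C^0([0,\tau];\R^d)$ therefore converge to a probability measure $\boldsymbol\eta$. Their time marginals converge in $W_p$, uniformly in time, to the marginals $\mu_t$ of $\boldsymbol\eta$. Every $\gamma\in\supp\boldsymbol\eta$ is a uniform limit of paths of agents. Since $F$ is Lipschitz with compact convex values, $\dot\gamma(t)\in F(\mu_t,\gamma(t))$ for a.e. $t$. By measurable selection, the canonical process is a trajectory under $\boldsymbol\eta$, and its endpoints have joint law $\pi$. Hence $T(\pi)\le2C|\pi|_\infty^{1/s}$.
\par\medskip\par
\emph{(4)$\Rightarrow$(5).} Assume that (5) fails. We claim that there are a continuous map $q:\Sigma\to\R^d$ and $c>0$ such that
\begin{equation}\label{eq:far}
\mathrm{dist}_{L^\infty}(q(X),\Delta_s(X))\ge c\qquad\text{for every $\Omega$ and every $X$ with law }\hat\mu.
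\end{equation}
If $0\ne q\in\mathcal N_s(\hat\mu)$, this follows from \eqref{eq:orth}, with $c=\int|q|^2d\hat\mu/\int|q|\,d\hat\mu$.

Suppose instead that (I$_s$) fails at $x\in\Sigma$. Finitely many teams with first member $x$ can be merged into one. So there is a unit vector $e$ such that $e\cdot Z^l_w(\hat\mu,\bx)=0$ for all $|w|\le s$ and all teams with $x_l=x$. Let $\zeta\in\Delta_s(X)$. By Lemma \ref{lem:exp} and uniform continuity, the essential supremum of $|e\cdot\zeta|$ on the event $\{|X-x|<r\}$ tends to $0$ with $r$. These events have positive probability, so \eqref{eq:far} holds with $q\equiv e$ and $c=1$.

Let $\pi_\delta$ be the image of $\hat\mu$ under $x\mapsto(x,x+\delta q(x))$. If a trajectory of duration $t\le t_0$ realizes $\pi_\delta$, then $X_t-X_0=\delta q(X_0)$. Lemma \ref{lem:short} gives $c\delta\le Ct\delta+Ct^{s+1}$. Therefore $T(\pi_\delta)\ge c'\delta^{1/(s+1)}$ for small $\delta$, and (4) fails.
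\par\medskip\par
\emph{(5)$\Rightarrow$(1).} Call \emph{annihilator} of a team $\bx$ a vector orthogonal to all the $Z_w(\hat\mu,\bx)$ with $|w|\le s$. The restriction of an annihilator to a subteam is an annihilator of that subteam.

By (I$_s$) and the compactness of $\Sigma$, there is a team $\by$ of some size $n$ such that, for every $x\in\Sigma$, the vectors $Z^1_w(\hat\mu,(x,\by))$, $|w|\le s$, span $\R^d$. Using a continuous right inverse, we obtain a continuous matrix-valued map $\Gamma$ on $\Sigma$ such that every annihilator $(q_0,\bq)$ of $(x,\by)$ satisfies $q_0=\Gamma(x)\bq$.

For a team $\bz$, let $E(\bz)$ be the space of those $\bq\in(\R^d)^n$ which extend to an annihilator of $(\by,\bz)$. The extension is unique, since its component at $z_j$ must be $\Gamma(z_j)\bq$. We have $E(\bz,\bz')\subseteq E(\bz)\cap E(\bz')$. Hence, if $\bz$ minimizes $\dim E(\bz)$, then $E(\bz)\subseteq E(\bz')$ for every team $\bz'$.

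Fix such a $\bz$, and let $\bq\in E(\bz)$. The last inclusion shows that $\Gamma(\cdot)\bq\in\mathcal N_s(\hat\mu)$, so $\Gamma(\cdot)\bq=0$. Taking $\bz'=\by$, we see that $(\bq,0)$ is an annihilator of $(\by,\by)$. By symmetry $(0,\bq)$ is one as well, and uniqueness of the extension gives $\bq=0$. Thus $E(\bz)=\{0\}$. For every $x\in\Sigma$ the team $(\by,\bz,x)$ then has no nonzero annihilator, which is (H$_s$).
\end{proof}

\section{Conservation laws}\label{sec:cons}

In this section $\Omega$ is atomless and $\mathbb X=L^\infty(\Omega;\R^d)$. We assume only the individual condition.

\begin{proposition}[Fredholm alternative]\label{prop:fred}
Let $X\in\mathbb X$ be such that $\mu_X$ satisfies \textup{(I$_s$)}. Then $\mathcal N_s(\mu_X)$ is finite-dimensional and
\[\Delta_s(X)=\{\xi\in\mathbb X:\ \E[q(X)\cdot\xi]=0\text{ for all }q\in\mathcal N_s(\mu_X)\}.\]
Moreover, there are $M\in\mathbb N$ and a linear map $\zeta\mapsto Q_\zeta$ from $\Delta_s(X)$ to vector fields such that $Q_\zeta(X)=\zeta$ and, for $\|\zeta\|_\infty\le1$, $Q_\zeta$ is a sum of at most $M$ normalized lifted brackets of length at most $s$.
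\end{proposition}
\begin{proof}
Apply Lemma \ref{lem:para} with $\hat\mu=\mu_X$. Then $P_X=\Id+\mathcal K$, where $\mathcal K\xi=\E'[G_1(\mu_X,X,X')\xi']$. The operator $\mathcal K$ is compact, because its kernel is a uniform limit of finite sums of products. So $P_X$ is Fredholm, and so is every operator close enough to it.

Proposition \ref{prop:synth} therefore gives a linear family $\xi\mapsto W^\xi$ of sums of lifted brackets such that $\xi\mapsto W^\xi(X)$ is Fredholm, with range in $\Delta_s(X)$. It follows that $\Delta_s(X)$ is closed and has finite codimension. On the range of this operator we define $Q$ by composing $\xi\mapsto W^\xi$ with a bounded right inverse. On a finite-dimensional complement of the range in $\Delta_s(X)$, we define $Q$ by means of finitely many further brackets.

Since $\Delta_s(X)$ is closed, letting $\eta\to0$ in Proposition \ref{prop:synth} shows that it contains all the vectors $\mathcal Z_w[h(\omega_1)c(\bX)](X)$ with $|w|\le s$. In particular, it contains the range of $P_X$. Let $\Lambda\in\mathbb X^*$ vanish on $\Delta_s(X)$. Then
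\[\Lambda\xi=-\Lambda\mathcal K\xi=\E[q(X)\cdot\xi],\qquad\text{where }q(y)\cdot e:=-\Lambda\big(G_1(\mu_X,X,y)e\big)\text{ for }e\in\R^d.\]
Indeed, $y\mapsto G_1(\mu_X,X,y)e$ is continuous with values in $\mathbb X$. This allows us to exchange $\Lambda$ with $\E'$, and it shows that $q$ is continuous. Since $\Lambda$ vanishes on $\mathcal Z_w[c(\bX)](X)$ for every $c$, formula \eqref{eq:pair} gives $q\in\mathcal N_s(\mu_X)$. Together with \eqref{eq:orth}, this identifies $\mathcal N_s(\mu_X)$ with the annihilator of $\Delta_s(X)$ in $\mathbb X^*$.
\end{proof}

Let $\mathcal O$ be the set of those $X\in\mathbb X$ whose law satisfies (I$_s$) for some $s$. For $X\in\mathcal O$ the decreasing sequence $\mathcal N_s(\mu_X)$ is eventually constant, and
\[k(X):=\dim\mathcal N(\mu_X)=\mathrm{codim}\,\Delta(X)<+\infty.\]

\begin{theorem}[Finitely many conservation laws]\label{thm:orbit}
The set $\mathcal O$ is open. The function $k$ is upper semicontinuous, and it is locally constant on an open dense subset of $\mathcal O$.

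Let $\bar X\in\mathcal O$, and let $s$ be such that $\mu_{\bar X}$ satisfies \textup{(I$_s$)} and $\mathcal N_s(\mu_{\bar X})=\mathcal N(\mu_{\bar X})$. There are an open neighborhood $\mathcal U$ of $\bar X$ and $C>0$ with the following properties.
\begin{enumerate}
\item For all $X,Y\in\mathcal U$ there is $q\in\mathcal N(\mu_{\bar X})$ such that $T_\Omega(X,Y+q(\bar X))\le C\|X-Y\|_\infty^{1/s}$.
\item If $k$ is constant near $\bar X$, there is a smooth submersion $I:\mathcal U\to\R^{k(\bar X)}$, constant along every trajectory contained in $\mathcal U$, such that
\[T_\Omega(X,Y)\le C\|X-Y\|_\infty^{1/s}\qquad\text{for all $X,Y\in\mathcal U$ with }I(X)=I(Y).\]
\end{enumerate}
\end{theorem}
\begin{proof}
By compactness, there is a team $\by$ such that the teams $(x,\by)$, $x\in\supp\mu_{\bar X}$, witness (I$_s$). The spanning property persists under small changes of the measure and of the points. Since $\supp\mu_X$ depends continuously on $X\in\mathbb X$ for the Hausdorff distance, (I$_s$) holds near $\bar X$. So $\mathcal O$ is open.

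Set $\mathbb D=\Delta_s(\bar X)$ and $\mathbb F=\{q(\bar X):q\in\mathcal N(\mu_{\bar X})\}$. By Proposition \ref{prop:fred} we have $\mathbb X=\mathbb D\oplus\mathbb F$. Let $\Pi$ be the projection onto $\mathbb D$. Let $Q_\zeta$ be the fields given by the same proposition at $\bar X$, and write $Q(X)\zeta=Q_\zeta(X)$. The derivatives of each order of $Q_\zeta$ are locally bounded, uniformly for $\|\zeta\|_\infty\le1$. Hence $Q$ is smooth with values in the bounded operators from $\mathbb D$ to $\mathbb X$.

Since $\Pi Q(\bar X)=\Id$, for $X$ near $\bar X$ the operator $\Pi Q(X)$ has an inverse of norm at most $2$. Therefore
\begin{equation}\label{eq:split}
\mathbb X=Q(X)\mathbb D\oplus\mathbb F,\qquad Q(X)\mathbb D\subseteq\Delta(X).
\end{equation}
This gives $k(X)\le k(\bar X)$, which is upper semicontinuity. In any nonempty open subset of $\mathcal O$, the function $k$ is then constant near a point where it attains its minimum.
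\par\medskip\par
(1) Put $X^{(0)}=X$ and $\zeta_j=(\Pi Q(X^{(j)}))^{-1}\Pi(Y-X^{(j)})$. By Lemma \ref{lem:motion}, in time $C\|\zeta_j\|^{1/s}_\infty$ we can steer $X^{(j)}$ to a state
\[X^{(j+1)}=X^{(j)}+Q(X^{(j)})\zeta_j+O\big(\|\zeta_j\|_\infty^{1+1/s}\big).\]
If $\mathcal U$ is small, $\|\Pi(Y-X^{(j)})\|_\infty$ is at least halved at each step. The iterates thus stay within $C\|X-Y\|_\infty$ of $X$, and they converge to a state $\tilde Y$ with $\Pi\tilde Y=\Pi Y$. Summing the durations gives the claim.
\par\medskip\par
(2) If $k$ is constant, \eqref{eq:split} gives $\Delta(X)=Q(X)\mathbb D$ near $\bar X$. So $\Delta$ is a smooth subbundle with complemented fibers. Its smooth sections have the form $X\mapsto Q(X)\zeta(X)$. Modulo $Q(X)\mathbb D$, the bracket of two sections at $X$ equals a bracket $[Q_{\zeta_1},Q_{\zeta_2}](X)$ with constant $\zeta_1,\zeta_2$, and this belongs to $\Delta(X)$. Thus $\Delta$ is involutive.

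By the Frobenius theorem in Banach spaces \cite[Chapter VI]{Lang}, such a subbundle is locally the kernel of the differential of a smooth submersion $I$. Then $I$ is constant along the integral curves of the fields $\sum_iV_{i,\beta_i}$. By Lemma \ref{lem:short}(1), it is constant along all the trajectories contained in its domain. The map $(\Pi,I)$ is a local diffeomorphism at $\bar X$. If $\mathcal U$ is small and $I(X)=I(Y)$, the state $\tilde Y$ found above satisfies $(\Pi,I)(\tilde Y)=(\Pi,I)(Y)$. Hence $\tilde Y=Y$.
\end{proof}

When $m=1$ we write $f$ for $f_1$, and we write words as sequences of agents.

\begin{example}
In $\R^2$, let $f(\mu,x)=\mathsf J(x-\bar x)$, where $\bar x$ is the barycenter of $\mu$ and $\mathsf J$ is the rotation by a right angle. Each agent can only turn around the barycenter. We have $Z_{21}=(x_2-\bar x,\,\bar x-x_1)$.

Assume that $\mu\in\Pc$ and that $\supp\mu$ has interior points. Then (I$_2$) holds. If $q\in\mathcal N_2(\mu)$, the identity $q(x)\cdot(y-\bar x)=q(y)\cdot(x-\bar x)$ shows that $q$ is linear in $x-\bar x$. The condition $q\cdot f=0$ then forces $q$ to be a multiple of $x-\bar x$. So $k\le1$ nearby.

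On the other hand, the variance $I(X)=\E|X-\E X|^2$ is conserved, and $DI\neq0$. Hence $k\equiv1$ and $\ker DI=\Delta$ nearby. By the proof of Theorem \ref{thm:orbit}(2), any two nearby states with the same variance can be joined in time $C\|X-Y\|_\infty^{1/2}$.
\end{example}

\section{Systems with one control}\label{sec:onecontrol}

Here $m=1$ and $f(\mu,x)=\int K(x,y)\,d\mu(y)$, where $K$ is smooth and its derivatives of every positive order are bounded. Hypothesis \ref{HP} holds, with $\partial_\mu f(\mu,x;y)=\partial_2K(x,y)$. We write $f$ for $f(\mu,\cdot)$. If $w_j=2\cdots21$ contains the letter $2$ exactly $j\ge1$ times, Definition \ref{def:Z} gives
\begin{equation}\label{eq:wj}
Z^1_{w_j}=(f\cdot\nabla)^j\big[K(x_1,\cdot)\big](x_2),\qquad Z^2_{w_j}=-\mathrm{ad}_f^{\,j-1}\big[\partial_2K(\cdot,x_1)f(x_1)\big](x_2).
\end{equation}

\begin{remark}\label{rem:path}
Let $\Omega$ be atomless. Suppose that $X$ and $Y$ are joined by a continuous path in $L^\infty$, at each point of which the law satisfies (H$_s$) for some $s$. Then $T_\Omega(X,Y)<+\infty$. Indeed, by Theorem \ref{thm:main}, the property of being reachable from $X$ is locally constant along the path.
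\end{remark}

\begin{theorem}[Consensus dynamics]\label{thm:consensus}
Let $K(x,y)=a(|x-y|^2)(y-x)$, where $a$ is positive and real analytic on $[0,+\infty[$ and the derivatives of $K$ of every positive order are bounded.
\begin{enumerate}
\item Every $\mu\in\Pc$ whose support has interior points satisfies \textup{(H$_2$)}.
\item Every plan $\pi$ between two such measures has $T(\pi)<+\infty$.
\item If $d\ge2$, the exponent in the local estimate $T(\mu,\nu)\le CW_\infty(\mu,\nu)^{1/2}$ cannot be improved at any such $\mu$.
\end{enumerate}
\end{theorem}

The assumptions cover $a(r)=e^{-r}$ and $a(r)=(1+r)^{-\gamma}$ with $\gamma\ge0$.

\begin{proof}
(1) We check item (5) of Theorem \ref{thm:main}. Set $H(z)=a(|z|^2)\Id+2a'(|z|^2)zz^\top$. At the team $(x,y)$ we have
\[Z_{21}=\big(H(y-x)f(y),\,-H(y-x)f(x)\big).\]
The field $f$ is real analytic on $\R^d$. We claim that, for every $x$ and every nonempty open set $U$,
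\begin{equation}\label{eq:span}
\text{the vectors $H(y-x)f(y)$, $y\in U$, span }\R^d.
\end{equation}
Otherwise, by analyticity, some unit vector $e$ satisfies $e\cdot H(y-x)f(y)=0$ for all $y\in\R^d$. For $y=x+te$ this reads
\[\big(a(t^2)+2t^2a'(t^2)\big)\;e\cdot f(x+te)=0\qquad\text{for all }t\in\R.\]
Both factors are analytic in $t$. The first is positive at $t=0$, and the second is negative for large $t$. This contradiction proves \eqref{eq:span}, and hence (I$_2$).

Now let $q\in\mathcal N_2(\mu)$. On $\supp\mu$ we have $q\cdot f=0$ and
\begin{equation}\label{eq:sym}
q(x)\cdot H(y-x)f(y)=q(y)\cdot H(y-x)f(x).
\end{equation}
Since $H(z)=a(0)\Id+O(|z|^2)$, these two identities give
\[(q(x)+q(y))\cdot(f(y)-f(x))=O(|y-x|^2).\]
Letting $y\to x$ along each direction, we get $Df(x)^\top q(x)=0$ at the interior points of $\supp\mu$.

On a large sphere $f$ points strictly inward. By Brouwer's theorem its image contains a neighborhood of $0$, so $\det Df\not\equiv0$ by Sard's theorem. By analyticity, $\det Df\neq0$ on an open dense set. Thus $q$ vanishes on a nonempty open set $U\subseteq\supp\mu$. Taking $y\in U$ in \eqref{eq:sym} and using \eqref{eq:span}, we conclude that $q=0$.
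\par\medskip\par
(2) On an atomless space, take $(X,Y)$ with law $\pi$ and an independent event $E$ of probability $1/2$. Consider the polygonal path with vertices $X$, $X\mathbf 1_{E^c}+Y\mathbf 1_E$ and $Y$. Along it, the support of the law always contains the support of one of the marginals of $\pi$. So Remark \ref{rem:path} applies.
\par\medskip\par
(3) Choose $x_0\in\supp\mu$ and a unit vector $e$ orthogonal to $f(\mu,x_0)$. During a time $0<t\le1$ all the agents move by at most $Ct$. For an agent starting within $t^2$ of $x_0$, the component of the velocity along $e$ is therefore $O(t)$. These agents have positive mass, and they end in the slab $|e\cdot(x-x_0)|\le Ct^2$.

Let $\nu_\delta$ be obtained from $\mu$ by translating the half-space $\{e\cdot(x-x_0)\ge0\}$ by $\delta e$, and its complement by $-\delta e$. Then $W_\infty(\mu,\nu_\delta)\le\delta$, and $\nu_\delta$ gives no mass to the slab $|e\cdot(x-x_0)|<\delta$. Hence $T(\mu,\nu_\delta)\ge c\,\delta^{1/2}$ for small $\delta$.
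\end{proof}

We call $\mu$ an \emph{equilibrium} if $f(\mu,\cdot)=0$ on $\supp\mu$. By uniqueness for \eqref{eq:lag} and by time reversal, an equilibrium can neither be left nor be reached from another measure. For a generic kernel this is the only obstruction among compactly supported measures. The proof is a dimension count in the spirit of \cite{Lob,AS}.

\begin{theorem}[Generic kernels]\label{thm:generic}
There is a residual set $\mathcal G\subseteq C^\infty_b(\R^d\times\R^d;\R^d)$ such that the following holds for every $K\in\mathcal G$.
\begin{enumerate}
\item If $\mu\in\Pp$, $x,y\in\R^d$ and $f(\mu,y)\neq0$, then the vectors $Z_w(\mu,(x,y,y))$ span $(\R^d)^3$.
\item Every $\mu\in\Pc$ which is not an equilibrium satisfies \textup{(H$_s$)} for some $s$.
\item Every plan $\pi$ between two such measures has $T(\pi)<+\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
For an integer $R\ge1$, let $\mathcal G_R$ be the set of kernels such that, for all $\mu$ with $p$-moment at most $R$,
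\begin{itemize}
\item[(a)] $f(\mu,\cdot)$ does not vanish identically on $B_1$;
\item[(b)] the vectors $Z_w(\mu,(x,y,y))$ span $(\R^d)^3$ whenever $x,y\in B_R$ and $|f(\mu,y)|\ge1/R$.
\end{itemize}
We show that $\mathcal G_R$ is open and dense, and we take $\mathcal G=\bigcap_R\mathcal G_R$.
\par\medskip\par
\emph{Openness.} Each $Z_w$ is a polynomial in derivatives of $K$ at the points $(x_k,x_l)$ and in space derivatives of $f(\mu,\cdot)$ at the points $x_k$. It is thus jointly continuous in $(K,\mu,\bx)$, for the narrow topology on $\mu$. The measures with $p$-moment at most $R$ form a narrowly compact set. If a convergent sequence of kernels violates (a) or (b), we can extract convergent subsequences of the corresponding measures and points. The limit kernel then violates (a) or (b) too.
\par\medskip\par
\emph{Density.} Let $\chi\in C^\infty_c(\R^d)$ be equal to $1$ on $B_{R+1}$. Denote by $\mathrm{Pol}_D$ the space of polynomial maps $\R^d\to\R^d$ of degree at most $D$. Given $K$, let $\mathsf B_nK$ be its Bernstein polynomial in the variable $x$, on a cube containing $\supp\chi$. The operators $\mathsf B_n$ commute with derivatives in $y$, and they converge to the identity in $C^k$, uniformly on bounded subsets of $C^{k+1}$. So $K+\chi(x)(\mathsf B_nK-K)\to K$ in $C^\infty_b$.

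To one of these approximations we add a small nonzero multiple of $\chi(x)(x\cdot e)^De$, where $|e|=1$ and $D$ exceeds the degree of $\mathsf B_nK$. Call $K_0$ the result, and consider the kernels
\[K_g(x,y)=K_0(x,y)+\chi(y)g(y),\qquad g\in\mathrm{Pol}_J,\qquad J:=\dim\mathrm{Pol}_D+5d+1.\]
For every $g$ and $\mu$, the field $f(\mu,\cdot)$ coincides on $B_{R+1}$ with a polynomial map $P$ of degree exactly $D$. In particular (a) holds.

Let $x,y\in B_R$, and let $(q_1,q_2)$ be orthogonal to all the $Z_w(\mu,(x,y))$. Setting $v=Dg(x)P(x)$, we obtain from \eqref{eq:wj} that, for $j=1,\dots,J$,
\begin{equation}\label{eq:count}
q_1\cdot(P\cdot\nabla)^jg(y)=-q_1\cdot(P\cdot\nabla)^j[K_0(x,\cdot)](y)+q_2\cdot\mathrm{ad}_P^{\,j-1}\big[\partial_2K_0(\cdot,x)P(x)+v\big](y).
\end{equation}
We now regard $\theta=(P,x,y,q_1,q_2,v)$ as a free parameter in the open set $\Theta\subseteq\mathrm{Pol}_D\times\R^{5d}$ defined by $|x|,|y|<R+1$, $P(y)\neq0$ and $q_1\ne0$. Note that $\dim\Theta=J-1$.

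The right-hand sides of \eqref{eq:count} are smooth functions of $\theta$ alone. The left-hand sides are $J$ linearly independent linear functionals of $g$. Indeed, on $g_r(z)=(P(y)\cdot(z-y))^rq_1$, $1\le r\le J$, the $j$-th functional vanishes for $j<r$ and equals $r!\,|q_1|^2|P(y)|^{2r}$ for $j=r$. The solutions $(g,\theta)$ of \eqref{eq:count} therefore form a submanifold of $\mathrm{Pol}_J\times\Theta$ of dimension $\dim\mathrm{Pol}_J-1$. Its projection to $\mathrm{Pol}_J$ has measure zero.

Choose an arbitrarily small $g$ outside this projection. For the kernel $K_g$, if $x,y\in B_R$ and $f(\mu,y)\ne0$, every vector $(q_1,q_2)$ orthogonal to all the $Z_w(\mu,(x,y))$ has $q_1=0$. Applying this to the ordered pairs of agents $(1,2)$, $(2,3)$ and $(3,2)$ of the triple $(x,y,y)$ gives (b).
\par\medskip\par
\emph{Conclusion.} Let $K\in\mathcal G$. Item (1) follows from (b). For (2), fix $y\in\supp\mu$ with $f(\mu,y)\ne0$ and use the teams $(x,y,y)$. By compactness, one value of $s$ works for all $x\in\supp\mu$.

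For (3), take a pair $(X,Y)$ with law $\pi$, a variable $U$ uniformly distributed on $B_1$, and an event $E$ of small positive probability, all three independent. Consider the polygonal path with vertices
\[X,\qquad X\mathbf 1_{E^c}+U\mathbf 1_E,\qquad Y\mathbf 1_{E^c}+U\mathbf 1_E,\qquad Y.\]
The functional $X\mapsto\E|f(\mu_X,X)|$ is continuous in $L^1$ and vanishes exactly at the equilibria. So the first and last segments contain no equilibrium if $\mathbb P(E)$ is small. On the middle segment the support of the law contains $B_1$, so by (a) there is no equilibrium there either. Remark \ref{rem:path} concludes the proof.
\end{proof}

\section{The minimum time function of a probabilistic target}\label{sec:mintime}

We return to a general system \eqref{eq:CE}, with no assumption on the supports. Let $\Phi=\{\phi_1,\dots,\phi_r\}\subseteq C^1(\R^d)$ be observables with bounded gradients. With the notation of \cite{CM}, we set
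\[\tilde S^\Phi_p=\Big\{\mu\in\Pp:\ \int\phi_j\,d\mu\le0\text{ for all }j\Big\},\qquad\tilde T_p(\mu)=\inf_{\nu\in\tilde S^\Phi_p}T(\mu,\nu),\]
and we denote by $\tilde d(\mu)$ the $W_p$-distance from $\mu$ to the closed set $\tilde S^\Phi_p$. Property STLA means that $\tilde T_p(\mu)\to0$ whenever $\mu$ tends in $W_p$ to a point of $\tilde S^\Phi_p$. An observable $\phi_j$ is \emph{active} at $\hat\mu$ if $\int\phi_j\,d\hat\mu=0$.

\begin{definition}[Petrov condition of order $s$]
A measure $\hat\mu\in\tilde S^\Phi_p$ satisfies (P$_s$) if, for every convex combination $\phi$ of the observables active at $\hat\mu$, there are a team $\bx$ and a word $w$ with $|w|\le s$ such that
\[\sum_l\nabla\phi(x_l)\cdot Z^l_w(\hat\mu,\bx)\neq0.\]
\end{definition}

\begin{theorem}[Bracket condition for STLA]\label{thm:STLA}
\begin{enumerate}
\item[]
\item If $\hat\mu\in\tilde S^\Phi_p$ satisfies \textup{(P$_s$)}, then $\tilde T_p\le C\,\tilde d^{\,1/s}$ in a $W_p$-neighborhood of $\hat\mu$.
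\item Assume that every $\hat\mu\in\tilde S^\Phi_p$ satisfies \textup{(P$_s$)} for some $s$. Then STLA holds, the set $\{\tilde T_p<+\infty\}$ is open, and $\tilde T_p$ is locally H\"older continuous on it for $W_p$. If one value of $s$ works for the whole target, the exponent can be taken equal to $1/s$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Let $\mathcal J$ be the set of active indices. If it is empty, $\hat\mu$ is interior to the target and there is nothing to prove. Otherwise, let $\mathcal L\subseteq\R^{\mathcal J}$ be the span of the vectors
\[\Big(\int c(\bx)\sum_l\nabla\phi_j(x_l)\cdot Z^l_w(\hat\mu,\bx)\,d\hat\mu^{\otimes n}(\bx)\Big)_{j\in\mathcal J},\qquad n\ge1,\quad c\in C^0_c((\R^d)^n),\quad|w|\le s.\]
By (P$_s$), no nonzero vector with nonnegative entries is orthogonal to $\mathcal L$. By the separation theorem, $\mathcal L$ meets the open negative orthant. In view of \eqref{eq:pair}, there are finitely many pairs $(w,c_w)$ such that
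\[\E\Big[\nabla\phi_j(X)\cdot\sum_w\mathcal Z_w[c_w(\bX)](X)\Big]<-3,\qquad j\in\mathcal J,\]
when $\mu_X=\hat\mu$. By continuity the same holds when $\mu_X$ is near $\hat\mu$ in $W_p$.

Choose $R$ so that each $c_w$ is supported in a power of $B_R$. Given $\mu\notin\tilde S^\Phi_p$ near $\hat\mu$, take $X$ with law $\mu$ on an atomless space. Proposition \ref{prop:synth} gives a sum $W$ of at most $M$ normalized lifted brackets, with $M$ independent of $\mu$, such that $\E[\nabla\phi_j(X)\cdot W(X)]\le-2$ for $j\in\mathcal J$. We apply Lemma \ref{lem:motion} and use the uniform continuity of $\nabla\phi_j$ on $B_{R+1}$. For $\delta$ below a constant, we reach in time $C\delta^{1/s}$ a state $Y$ with
\[\|Y-X\|_\infty\le C\delta,\qquad\E\phi_j(Y)\le\E\phi_j(X)-\delta\quad\text{for }j\in\mathcal J.\]
Take $\delta=\max_j\int\phi_j\,d\mu$. Since the $\phi_j$ are Lipschitz, $\delta\le C\tilde d(\mu)\le CW_p(\mu,\hat\mu)$. For $\mu$ close enough to $\hat\mu$ the inactive constraints remain satisfied, so $\mu_Y\in\tilde S^\Phi_p$.
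\par\medskip\par
(2) STLA follows from (1). The rest is a quantitative version of the argument in \cite[Proposition 5.4]{CM}. Let $\tilde T_p(\bar\mu)<+\infty$ and $\tau=\tilde T_p(\bar\mu)+1$. Let $\mathcal R$ be the closure of the set of measures reachable from $\bar\mu$ within time $\tau$. By \eqref{eq:gron} their $p$-moments are uniformly integrable, so $\mathcal R$ is compact in $\Pp$ \cite[Proposition 7.1.5]{AGS}. By (1) and a finite covering, there are $s$, $C$ and an open set $\mathcal V\supseteq\mathcal R\cap\tilde S^\Phi_p$ on which $\tilde T_p\le C\tilde d^{\,1/s}$.

We use the following stability property. If $\mu$ can be steered to $\nu$ in time $t\le\tau$, then any $\mu'$ can be steered in time $t$ to some $\nu'$ with $W_p(\nu,\nu')\le C_\tau W_p(\mu,\mu')$. To see this, enlarge $\Omega$ so that it carries a variable with law $\mu'$ optimally coupled with $X_0$, keep the same control, and apply \eqref{eq:gron}.

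Applied to a trajectory from $\bar\mu$ to the target of duration less than $\tau$, stability shows that $\tilde T_p<\tau$ near $\bar\mu$. Now let $\mu,\mu'$ be within a small distance $\varrho$ of $\bar\mu$, and let $\mu$ be steered to $\nu\in\tilde S^\Phi_p$ in time $t\le\tau$. By stability, $\nu$ lies within $C_\tau\varrho$ of $\mathcal R$. Since $\mathcal R$ is compact and the target is closed, the distance from $\nu$ to $\mathcal R\cap\tilde S^\Phi_p$ tends to $0$ with $\varrho$, uniformly in $\nu$. So for small $\varrho$ the corresponding $\nu'$ belongs to $\mathcal V$, and
\[\tilde T_p(\mu')\le t+C\big(C_\tau W_p(\mu,\mu')\big)^{1/s}.\]
We conclude by taking the infimum over $t$ and exchanging $\mu$ and $\mu'$.
\end{proof}

\begin{corollary}
Consider \eqref{eq:one} with $K\in\mathcal G$, and let $\hat\mu\in\tilde S^\Phi_p$ not be an equilibrium. Assume that no convex combination of the active observables has a gradient which vanishes identically on $\supp\hat\mu$. Then $\tilde T_p\le C\tilde d^{\,1/s}$ near $\hat\mu$, for some $s$.
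\end{corollary}
\begin{proof}
By Theorem \ref{thm:generic}(1), $\mathcal N(\hat\mu)=\{0\}$. The convex combinations whose gradient belongs to $\mathcal N_s(\hat\mu)$ thus form a decreasing sequence of compact sets with empty intersection. One of them is empty, which is (P$_s$).
\end{proof}

\begin{example}
In $\R^2$ with coordinates $x=(\vartheta,h)$, let $K(x,x')=(1,\cos(\vartheta'-\vartheta))$ and $\Phi=\{h\}$. If $\int e^{i\vartheta}d\hat\mu=0$, then $f(\hat\mu,\cdot)\equiv(1,0)$, and no motion in the frozen field changes the observable. However, \eqref{eq:wj} gives
\[Z^1_{221}=Z^2_{221}=(0,-\cos(\vartheta_2-\vartheta_1)).\]
Using teams of the form $(x,x)$, we see that (P$_3$) holds on the whole target. Hence STLA holds, and $\tilde T_p$ is locally $1/3$-H\"older continuous where it is finite.
\end{example}

\section{A comparison with the classical theory}\label{sec:final}

If the $f_i$ do not depend on $\mu$, then $Z_w=0$ for every word involving two or more agents. Both (H$_s$) and (I$_s$) then reduce to H\"ormander's condition of step $s$ on $\supp\mu$, and Theorem \ref{thm:main} reduces to the classical H\"older estimate for the control distance \cite{NSW} and its converse. At the other extreme, for $m=1$ all the one-agent brackets of length at least two vanish. The controllability found in Section \ref{sec:onecontrol} for $d\ge2$ is thus due entirely to the interaction. By contrast, the genericity theorems of \cite{Lob,AS,AL}, where the controls depend on time only, use at least two vector fields.

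On a general Banach manifold the Lie algebra may be dense while exact controllability fails, see the examples in \cite{Arg}. This cannot happen for the systems considered here.

\begin{corollary}[Density suffices]
Let $X\in L^\infty(\Omega;\R^d)$ with $\Omega$ atomless. If $\Delta(X)$ is dense in $L^\infty$, then $\mu_X$ satisfies \textup{(H$_s$)} for some $s$. In particular, \eqref{eq:main} holds near $X$.
\end{corollary}
\begin{proof}
Suppose that at some $x\in\supp\mu_X$ a unit vector $e$ is orthogonal to $Z^1_w(\mu_X,\bx)$ for all words $w$ and all teams with $x_1=x$. The proof of \eqref{eq:far} then gives $\mathrm{dist}(e,\Delta(X))\ge1$, a contradiction. By compactness of the support, (I$_s$) holds for some $s$. By \eqref{eq:orth} we have $\mathcal N(\mu_X)=\{0\}$, and Proposition \ref{prop:fred} gives $\mathcal N_s(\mu_X)=\{0\}$ for large $s$. Theorem \ref{thm:main} now applies.
\end{proof}

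\begin{remark}
The upper bounds on control times extend to any set-valued map containing the $F$ of \eqref{eq:CE}, but systems with a drift which cannot be cancelled are not covered. The necessity part of Theorem \ref{thm:main} concerns transport plans: we do not claim that a bound on $T(\hat\mu,\cdot)$ alone implies (H$_s$). Similarly, the conservation laws of Theorem \ref{thm:orbit} are functions of the labelled state $X$, and we do not claim that they always depend on its law only.
\end{remark}

\end{document}
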